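# Efficient Estimation of Integrated Squared Density Derivatives under Moment Conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We find, up to a logarithmic factor, the minimax rate for estimating $\int (f^{(k)})^2$ when one bounds a moment of $X$ and a moment of the local Hölder constant of $f$ at $X$. We also determine exactly when efficient estimation is possible. The Bickel–Ritov threshold can fail even for compactly supported densities. A single estimator satisfies a uniform in bandwidth central limit theorem throughout the efficient range.

*key words:* efficiency, kernel estimator, minimax rate, moment condition, uniform in bandwidth, U–statistics

*running headline:* Quadratic functionals under moment conditions

## 1 Introduction

Let $X,X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R$. Our subject is the estimation of

$$T(f)=\int_{\mathbb R}\big(f^{(k)}(x)\big)^2dx,\qquad k\ge0. \tag{1}$$

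The case $k=0$ occurs in the variance of rank procedures, and the cases $k\ge1$ occur in bandwidth selection. Suppose that $f$ has smoothness $s$, with local Hölder constant $H(x)$ at $x$. Bickel & Ritov (1988) showed that, if $H$ is bounded and $\int H^2dx<\infty$, the threshold for efficient estimation is $s=2k+1/4$.

Giné & Mason (2008) use two different hypotheses on $H$. Their Theorem 4 reaches this threshold, uniformly in bandwidth, under the hypothesis of Bickel & Ritov. Their general Theorem 1 needs more smoothness, but its Condition II asks only that $EH^2(X)<\infty$. The latter hypothesis lets $f$ be rough where observations are rare. We ask what the threshold is under a hypothesis of this kind.

We answer the question for all classes defined by bounds on $EH^q(X)$ and $E|X|^\tau$, where $2\le q\le\infty$ and $0<\tau\le\infty$. For $\int f^2$ the answer includes the following.

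- Under a bound on $EH^2(X)$, and with compact support, the threshold is $(\sqrt{57}-3)/16\approx0.284$.
- With compact support, the threshold is $1/4$ if and only if $q\ge(5+\sqrt{57})/4\approx3.14$.
- For ordinary Hölder densities, the threshold is $1/4$ if and only if $\tau\ge8/9$.

The obstruction is that fine oscillations in a region of low density can be masked by taller bumps scattered through the same region. Each bump holds about one observation, too few to identify it, and yet the bumps supply most of the close pairs of observations.

Hall & Marron (1987) introduced the U–statistic that we start from. Birgé & Massart (1995), Laurent (1996, 1997) and Giné & Nickl (2008) obtain the classical threshold under compact support or under smoothness measured in $L_2(dx)$. The closest work known to us is Goldenshluger & Lepski (2022a,b), who find minimax rates for norms of a density. For $\int f^2$ over a Hölder ball with no moment assumption, they deduce the lower bound $n^{-2s/(s+1)}$, which excludes the parametric rate for $s<1/3$, and they leave its sharpness open (2022a, Section 3.6). Our threshold exceeds $1/3$ already on the smaller classes with $\tau<1/6$.

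The effect of tails on density estimation goes back to Juditsky & Lambert-Lacroix (2004), and the scale at which a bump holds one observation is central in Patschkowski & Rohde (2016). Cai & Low (2005) showed, for sparse Gaussian sequences, that quadratic estimators of a quadratic functional can be suboptimal. We use two classical tools: Calderón's reproducing formula, and the chi-square calculation for random signs (see Ingster & Suslina (2003)).

Section 2 constructs the estimator and proves the upper bound. Section 3 gives the lower bounds, and Section 4 works out two examples. Section 5 concerns the choice of bandwidth. Two computations are left to an Appendix.

## 2 Uniform in bandwidth clt for a locally refined estimator

Fix $s>2k$, $2\le q\le\infty$, $0<\tau\le\infty$ and a sufficiently large constant $L$. Let $\mathcal F$ be the class of densities that satisfy the following conditions.

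**Condition I.** $f\le L$.

**Condition II.** There are a measurable $H:\mathbb R\to[0,\infty]$ with $(EH^q(X))^{1/q}\le L$ and polynomials $P_x$ of degree less than $s$ such that, whenever $H(x)<\infty$,

$$|f(y)-P_x(y)|\le H(x)|y-x|^s\qquad\text{for }|y-x|\le1 .$$

**Condition III.** $(E|X|^\tau)^{1/\tau}\le L$.

An infinite exponent means an almost sure bound. Condition II gives $|K_h*f-f|\le Ch^sH$ for small $h$ and every compactly supported kernel of sufficiently high order, which is the form used by Giné & Mason. We write $f^{(2k)}(x)$ for $P_x^{(2k)}(x)$. The derivative in (1) is a weak one; we shall see that it lies in $L_2$.

All $O_p$ and $o_p$ statements are uniform over $\mathcal F$. Constants $c,C>0$ do not depend on $n$ or $f$, and $n$ is taken large. Set

$$Y_i=2\{(-1)^kf^{(2k)}(X_i)-T(f)\},\qquad \bar Y=\frac1n\sum_{i=1}^nY_i .$$

We call $\hat T$ *efficient on* $\mathcal F$ if $\hat T-T(f)=\bar Y+o_p(n^{-1/2})$.

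Put $\kappa=4k+1$ and

$$\sigma=\frac{s}{1+1/q},\qquad \alpha=\frac{s}{1+1/q+1/\tau},\qquad \beta=\alpha\Big(1+\frac1\tau\Big),\qquad \vartheta=\frac{1-1/q}{1+1/q}.$$

Then $\alpha\le\sigma\le\beta\le s\le\alpha+\beta$, $\sigma\ge2s/3>k$, $\vartheta\ge1/3$, and

$$\beta+\alpha/q=s,\qquad 2\sigma-\vartheta(\beta-\alpha)=\alpha+\beta. \tag{2}$$

The rate is governed by $\gamma=\min(\gamma_0,\gamma_1,\gamma_2)$, where

$$\gamma_0=\frac{4(s-k)}{4s+1},\qquad
\gamma_1=\frac1{1+\beta}\Big\{\alpha+\beta-2k+\frac{2(\sigma-k)(1+\beta-\alpha)}{4\sigma+1}\Big\},$$

$$\gamma_2=\frac{(3s+2)(\alpha+\beta-2k)}{(s+1)\alpha+(2s+1)(1+\beta)}.$$

Here $\gamma_0$ is the exponent of Bickel & Ritov.

### The estimator

Fix an integer $m\ge s$. Let $\psi$ be a bounded real function, supported in $[-1,1]$ and orthogonal to the polynomials of degree less than $m$. Normalize it by $\int_0^\infty|\hat\psi(v)|^2v^{-2k-1}dv=1$, where $\hat\psi(v)=\int e^{-ivx}\psi(x)dx$. With $\psi_v=v^{-1}\psi(\cdot/v)$ and $\theta_v=\psi_v*f$, Plancherel's theorem gives

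$$T(f)=\int_0^\infty\|\theta_v\|_2^2\,\frac{dv}{v^{2k+1}}. \tag{3}$$

Let $\bar f_t(x)$ be the average of $f$ over $[x-t,x+t]$, with $\bar f_0=f$, and let $|A|$ denote Lebesgue measure. For $t\in\{2^j:j\in\mathbb Z\}$ and a Borel set $A$, define

$$R_{t,A}(y,z)=\int_{t/2}^t\int_A\psi_v(x-y)\psi_v(x-z)\,dx\,\frac{dv}{v^{2k+1}},$$

$$Q_{t,A}(y,z)=\frac{|A\cap[y-t,y+t]\cap[z-t,z+t]|}{4t^2}.$$

Then

$$|R_{t,A}|\le Ct^{-2k}Q_{t,A},\qquad Q_{t,A}\le\frac1{2t},\qquad EQ_{t,A}(X_1,X_2)=\int_A\bar f_t^{\,2}=:V_t(A). \tag{4}$$

Thus $R_{t,A}$ estimates the part of (3) at scale $t$ over $A$, and $V_t(A)$ controls the noise in doing so.

Split the sample into three equal parts, discarding at most two observations. Let $N(x,r)$ count the points of the first part in $[x-r,x+r]$. The *candidates* at scale $t$ are the sets

$$A_t(\delta,d)=\{x:\ |x|\ge d,\ N(x,r)\le nr\delta\log n\},\qquad r=\max\{t,1/(n\delta)\}. \tag{5}$$

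Here $\delta$ is a power of two in $[1/n,1]$, and $d$ is either zero or a power of two in $[1,n^2]$. There are $O(\log^2n)$ candidates.

Let $\hat V_t(A)$ be the U–statistic with kernel $Q_{t,A}$, computed from the second part. Given a bandwidth $h\ge n^{-2}$, define $S_t(h)$ as follows.

- If $t\ge h$, then $S_t(h)=\mathbb R$.
- If $n^2t(t/h)^\kappa<1$, then $S_t(h)=\emptyset$.
- Otherwise $S_t(h)$ is the union of all candidates $A$ with $\hat V_t(A)\le(t/h)^\kappa\log^4n$.

Compute from the third part the U–statistic with kernel $\sum_tR_{t,S_t(h)}$. The estimator $\hat T_n(h)$ is the average of this statistic over the three cyclic permutations of the parts. The scales $t\ge h$ alone give an estimator of Hall–Marron type. We add finer scales wherever the data show that they cost little variance.

**Theorem 1.** *Let $h_+=n^{-2(1-\gamma)/\kappa}$ and $n^{-2}\le h_-\le h_+$. Then*

$$\sup_{h_-\le h\le h_+}\big|\hat T_n(h)-T(f)-\bar Y\big|=O_p\Big(\frac{\log^7n}{n\,h_-^{\kappa/2}}\Big)+o_p(n^{-1/2}). \tag{6}$$

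*In particular, $\hat T_n(h_+)-T(f)=O_p(n^{-1/2}+n^{-\gamma}\log^7n)$. If $\gamma>1/2$ and $nh_-^\kappa/\log^{14}n\to\infty$, then for every $f\in\mathcal F$,*

$$\sqrt n\{\hat T_n(h)-T(f)\}\to_dN(0,\operatorname{Var}Y_1)\qquad\text{uniformly in }h\in[h_-,h_+].$$

The upper and lower bounds rest on the same scales. Given $0<\mu<1$, define $\ell,u,w,a,g$ by

$$\ell=\mu^{-1/\tau},\qquad nuw=1,\qquad u\mu^{1/q}=w^s,\qquad a(a\ell)^{1/q}=g^s,\qquad n^2g(a^2\ell)^2=\mu u. \tag{7}$$

In Section 3, a region of length $\ell$ and mass of order $\mu$ will carry bumps of height $u$ and width $w$, and ripples of height $a$ and width $g$. Put $\rho(\mu)=a^2\ell g^{-2k}$. Equations (7) give

$$\rho(\mu)=g^{2(\sigma-k)}\ell^\vartheta,\qquad \mu u=(n\rho(\mu))^2g^\kappa. \tag{8}$$

**Proposition 1.** *The product $\mu u$ is continuous and increasing in $\mu$. There are $\mu_2<\mu_1$ with the following properties, where a subscript $i$ denotes the value at $\mu_i$.*

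(i) $w_1=n^{-1/(1+\beta)}$, $\mu_1=w_1^\alpha$, $u_1=w_1^\beta$ *and* $\rho(\mu_1)=n^{-\gamma_1}$.

(ii) $\rho(\mu_2)=g_2^{\alpha+\beta-2k}=n^{-\gamma_2}$, $g_2\ge n^{-2}$ *and* $n^2g_2\mu_2u_2\ge1$.

(iii) *On $[\mu_2,\mu_1]$ we have $\rho(\mu)\le n^{-\gamma}$ and $a\ell\le\mu\le u\ell$. Moreover $\mu$, $u$, $w$, $g/w$, $\ell/n^2$ and $1/(n\mu)$ tend to zero uniformly on this interval.*

The verification is in the Appendix. Next we need two lemmas about $\mathcal F$. By Markov's inequality, for $0\le t\le1/2$ and $0<\mu\le1$,

$$\int_{|x|\ge L\mu^{-1/\tau}+1}\bar f_t\le\mu. \tag{9}$$

**Lemma 1.** *Let $0<t\le r\le1/2$. Suppose that $|\zeta(x)|\le C\bar f_t(x)$, and that $|\zeta(x)|\le Cr^sH(y)$ whenever $|y-x|\le t$. Then, for every Borel set $A$,*

$$\Big(\int|\zeta|^q\bar f_t\Big)^{1/q}\le Cr^s,\qquad \|\zeta\|_{q+1}\le Cr^\sigma, \tag{10}$$

$$\int_A\zeta^2\le C\min\Big\{r^{2\sigma}|A|^\vartheta,\ r^s\Big(\int_A\bar f_t\Big)^{1-1/q}\Big\},\qquad \|\zeta\|_2^2\le Cr^{\alpha+\beta}. \tag{11}$$

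*For $q=\infty$, both parts of (10) mean $\|\zeta\|_\infty\le Cr^s$.*

*Proof.* Multiply $|\zeta(x)|^q\le Cr^{sq}H^q(y)$ by $f(y)$, average over $|y-x|\le t$, and integrate in $x$. This proves the first part of (10), and $|\zeta|\le C\bar f_t$ gives the second. If $q=\infty$, note that every window with $\bar f_t(x)>0$ contains a point where $H\le L$.

Hölder's inequality gives the first bound in the minimum. Applied after $\zeta^2\le C|\zeta|\bar f_t$, it gives the second. Finally take $\mu=r^\alpha$ in (9), use the second bound on the tail and the first on its complement, and apply (2). q.e.d.

For $t/2\le v\le t\le1/2$, the function $\theta_v$ satisfies the hypotheses with $r=t$, because $\psi_v$ annihilates $P_y$. Since also $\|\theta_v\|_2^2\le C/v$ for all $v$, the integral (3) is finite.

The second lemma bounds the set on which a density looks large at one scale and small at a finer one.

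**Lemma 2.** *Let $0<W\le1$, $\delta=W^\beta$, $\Lambda=W^{\alpha-\beta}$ and $\omega=\min(1,sq)$. Then*

$$\int\min(\bar f_r,\delta)\le C\delta\Lambda\qquad(0\le r\le1/2). \tag{12}$$

*For $0<t\le r\le1/2$, the set $M=\{\bar f_r>\delta,\ \bar f_t\le\delta/4\}$ satisfies*

$$|M|\le C\Lambda(r/W)^\omega. \tag{13}$$

*Proof.* Inequality (12) follows from (9) with $\mu=W^\alpha=\delta\Lambda$, for which $\mu^{-1/\tau}=\Lambda$. For finite $q$, (2) gives $\delta^{q+1}\Lambda=W^{sq}$.

If $sq<1$, the polynomials $P_y$ are constants. Lemma 1, with both scales equal to $r$, applies to $\zeta=(\bar f_r-\bar f_t)_+$. Hence $|M|\le Cr^{sq}\delta^{-q-1}$, which is (13).

Now let $sq\ge1$. Call a dyadic interval $I$ *regular* if $|I|\le W$ and $H(y)|I|^s\le\delta/16$ for some $y\in I$. In that case $P_I:=P_y$ is within $\delta/16$ of $f$ on $I$. Let $\mathcal I$ consist of the maximal regular intervals that meet $\{f>\delta/2\}$. They are disjoint. They cover that set up to a null set, since $H$ is finite almost everywhere on it.

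For $I\in\mathcal I$ we have $\sup_I|P_I|\ge\delta/4$. By Markov's inequality for the derivative of a polynomial, $|P_I|\ge\delta/8$ on a subinterval of length $c|I|$, and $f\ge\delta/16$ there. So (12) shows that at most $C\Lambda/W$ members of $\mathcal I$ are longer than $W/2$.

If $|I|\le W/2$, the parent of $I$ is not regular. Hence $H\ge c\delta|I|^{-s}$ on $I$, and

$$\int_IH^qf\ge c\delta^{q+1}|I|^{1-sq}\ge c\delta^{q+1}W^{1-sq}=cW/\Lambda .$$

There are therefore at most $C\Lambda/W$ of these intervals too. (If $q=\infty$, the lower bound on $H$ forces $|I|\ge cW$, and the preceding count applies.)

It follows that $\Omega=\bigcup_{I\in\mathcal I}\{x\in I:P_I(x)>3\delta/8\}$ is a union of at most $C\Lambda/W$ intervals. We have $f>\delta/4$ on $\Omega$, and $f\le\delta/2$ almost everywhere off $\Omega$. If $x\in M$, then $[x-r,x+r]$ meets both $\Omega$ and its complement, so $x$ is within $r$ of a boundary point. This proves (13). q.e.d.

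*Proof of Theorem 1.* Set $G_{t,A}(y)=ER_{t,A}(y,X)$ and

$$b_t(A)=\int_{t/2}^t\int_{A^c}\theta_v^2\,dx\,\frac{dv}{v^{2k+1}}.$$

We have $|G_{t,A}|\le Ct^{s-2k}H$ for $t\le1/2$, and $|G_{t,A}|\le Ct^{-2k-1}$ for all $t$. Thus $G=\sum_tG_{t,\mathbb R}$ converges in $L_2(P)$, where $P$ is the law of $X$, and its norm is bounded over $\mathcal F$. Also $EG(X)=T(f)$. In the Appendix we check that $G=(-1)^kf^{(2k)}$, $P$-almost surely.

Let $P'$ and $U'$ be the empirical measure and the U–statistic of the third part, and condition on the other two parts. By Hoeffding's decomposition, with $\pi_2$ the canonical projection,

$$U'\Big(\sum_tR_{t,S_t(h)}\Big)-T(f)-2(P'-P)G
=-2\sum_t(P'-P)G_{t,S_t(h)^c}+\sum_tU'(\pi_2R_{t,S_t(h)})-\sum_tb_t(S_t(h)). \tag{14}$$

Averaging $2(P'-P)G$ over the three permutations gives $\bar Y$, up to $O_p(1/n)$ from discarded observations. It therefore suffices to bound the three sums on the right. For each $t$, the set $S_t(h)$ decreases with $h$ and takes at most $C\log^2n$ values. We bound a supremum over $h$ by the sum over these values.

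*Step 1. The linear term.* Since $EH^2(X)\le L^2$, the supremum of the absolute value of the first sum has expectation at most

$$Cn^{-1/2}\log^2n\sum_{t<h_+}t^{s-2k}=o(n^{-1/2}).$$

*Step 2. The canonical term.* By (4), for a fixed set $A$,

$$E|U'(\pi_2R_{t,A})|\le Cn^{-1}t^{-\kappa/2}V_t(A)^{1/2}. \tag{15}$$

As $V_t\le L$, the scales $t\ge h_-$ contribute at most $Cn^{-1}h_-^{-\kappa/2}\log^2n$.

A scale $t<h_-$ contributes only if $n^2t(t/h_-)^\kappa\ge1$, and there are $O(\log n)$ such scales. Fix one, put $B'=(t/h_-)^\kappa\log^4n$, and condition on the first part. For a candidate $A$ write $V=V_t(A)$. The function $y\mapsto EQ_{t,A}(y,X)$ has mean $V$, and is at most $(V/2t)^{1/2}$ by Cauchy–Schwarz. Hence

$$\operatorname{Var}\hat V_t(A)\le C\Big(\frac{V^{3/2}}{n\sqrt t}+\frac V{n^2t}\Big).$$

If $V>2B'$, then $n^2tV\ge1$, and Chebyshev's inequality yields

$$V^{1/2}\Pr\{\hat V_t(A)\le B'\}\le\frac C{n\sqrt t}\le C\sqrt{B'}.$$

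For $V\le2B'$ the final bound is trivial. Summing over the candidates gives $EV_t(S_t(h_-))^{1/2}\le C\sqrt{B'}\log^2n$.

Now use $S_t(h)\subset S_t(h_-)$ in (15), and sum over the values of $S_t(h)$ and over the scales. The supremum of the absolute value of the second sum in (14) has expectation at most $Cn^{-1}h_-^{-\kappa/2}\log^7n$.

*Step 3. Bounds for one candidate.* Consider $A=A_t(\delta,d)$ with $r\le1/2$. The count $N=N(x,r)$ is binomial, with mean of order $nr\bar f_r(x)$, and $nr\delta\ge1$. From $Ee^N\le\exp\{(e-1)EN\}$ and $E\{(N+1)(N+2)\}^{-1}\le(EN)^{-2}$ we obtain

$$\Pr\{N>nr\delta\log n\}\le\frac Cn\quad\text{if }\bar f_r(x)\le\delta,\qquad
\Pr\{N\le nr\delta\log n\}\le C\Big(\frac{\delta\log n}{\bar f_r(x)}\Big)^2. \tag{16}$$

As $b_t(\emptyset)\le C$, the first inequality gives

$$Eb_t(A)\le b_t(\{|x|\ge d,\ \bar f_r\le\delta\})+C/n. \tag{17}$$

For $|y-x|\le r$, the supremum of $|P_y|$ on $[x-r,x+r]$ is at most a constant times its average there. Therefore $\bar f_t(x)\le C_0\bar f_r(x)+Cr^sH(y)$, for some $C_0\ge1$. It follows that

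$$\zeta=\bar f_t\,1\{\bar f_t>2C_0\bar f_r\}$$

satisfies the hypotheses of Lemma 1. It vanishes if $r=t$. The second inequality in (16) now gives

$$EV_t(A)\le C\delta\log^2n\int_{|x|\ge d}\min(\bar f_r,\delta)+\int_{|x|\ge d}\zeta^2. \tag{18}$$

*Step 4. A good candidate exists.* Write $\rho=n^{-\gamma}$. Fix a scale $g_2\le t<h_+$ and put

$$B=(t/h_+)^\kappa=(n\rho)^2t^\kappa .$$

By (8), $\mu_2u_2\le B<1$. We claim that, for a nonrandom choice of $(\delta,d)$, the candidate $A_t^*=A_t(\delta,d)$ satisfies

$$EV_t(A_t^*)\le CB\log^2n,\qquad Eb_t(A_t^*)\le C\rho. \tag{19}$$

Suppose first that $B\le\mu_1u_1$. Choose $\mu\in[\mu_2,\mu_1]$ with $\mu u=B$. Since $\rho(\mu)\le\rho$, (8) gives $t\le g\le w$. Obtain $\delta$ and $d$ by rounding $u$ and $L\ell+1$ up to powers of two. These values are admissible by Proposition 1(iii), and $r\le w$. By (18), (9) and (11),

$$EV_t(A_t^*)\le Cu\mu\log^2n+Cw^s\mu^{1-1/q}\le CB\log^2n.$$

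The complement of the set in (17) has measure at most $2d+\mu/u\le C\ell$. So (11) gives

$$Eb_t(A_t^*)\le Cg^{2(\sigma-k)}\ell^\vartheta+C/n\le C\rho .$$

Suppose next that $B>\mu_1u_1$. Write $B=W^{\alpha+\beta}$, so that $w_1<W<1$. Take $d=0$, and let $\delta$ be $W^\beta$ rounded up to a power of two. The rounding affects only the constants in Lemma 2. Either $r=t$ or $r=1/(n\delta)\le w_1\le W$. Thus (18), (12) and (11) give the first part of (19).

For the second part, observe that $\{\bar f_r>\delta\}\subset\{\bar f_t>\delta/4\}\cup M$. The set $\{\bar f_t>\delta/4\}$ has measure at most $C\Lambda$. By (10) and Hölder's inequality, the integral of $\theta_v^2$ over it is at most $Ct^{2s}\delta^{-2/q}\Lambda^{1-2/q}$. The set $M$ is empty if $r=t$, and otherwise we apply (11) and (13). After simplification by (2), inequality (17) becomes $Eb_t(A_t^*)\le C(D_1+D_2+1/n)$, where

$$D_1=t^{-2k}B\,(t/W)^{2s},\qquad D_2=t^{-2k}B\,(t/W)^{2\sigma}\,(nW^{1+\beta})^{-\vartheta\omega}.$$

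Since $t=h_+W^{(\alpha+\beta)/\kappa}$, both are power functions of $W$. It is enough to bound them at the ends of $[w_1,1]$.

At $W=w_1$, (8) gives $t\le g_1\le w_1$. Hence

$$D_1\le D_2=t^{2(\sigma-k)}\ell_1^\vartheta\le\rho(\mu_1)\le\rho .$$

At $W=1$ we have $D_1=h_+^{2(s-k)}\le\rho$, because $\gamma\le\gamma_0$. If $sq\ge1$, then at this endpoint

$$D_2=h_+^{2(\sigma-k)}n^{-\vartheta}\le\rho\,n^{\gamma(s-\sigma)/(s-k)-1/3}\le\rho,$$

since $\gamma<(s-k)/s$ and $s-\sigma\le s/3$.

If $sq<1$, then $k=0$ and $\sigma<1/3$. As a power of $W^\beta$, the quantity $D_2$ then has exponent

$$2\sigma(1+\alpha/\beta)-(q-1)(1+\sigma)\le3\sigma-1<0,$$

so its maximum is at $W=w_1$. This proves (19).

*Step 5. The bias.* For $g_2\le t<h_+$, Proposition 1(ii) gives $n^2tB\ge1$. Thus $S_t(h_+)$ is the union of the accepted candidates. By (19) and Markov's inequality, $A_t^*$ is rejected with probability at most $C/\log^2n$. There are $O(\log n)$ scales in this range, so with probability tending to one every $A_t^*$ is accepted. On that event, by (11),

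$$\sup_{h_-\le h\le h_+}\sum_tb_t(S_t(h))\le C\sum_{t<g_2}t^{\alpha+\beta-2k}+\sum_{g_2\le t<h_+}b_t(A_t^*)=O_p(\rho\log n).$$

As $\rho=n^{-1}h_+^{-\kappa/2}$, this proves (6). The other assertions follow from Chebyshev's inequality and the central limit theorem for $\bar Y$. q.e.d.

## 3 Lower bounds

**Theorem 2.** *There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{f\in\mathcal F}\ \Pr\big\{|\hat T-T(f)|\ge c(n^{-1/2}+n^{-\gamma})\big\}>0. \tag{20}$$

*If $\gamma\le1/2$, no estimator is efficient on $\mathcal F$.*

*Proof.* Fix a smooth density $f_0$, supported in $[-4,-3]$, that is constant and positive on some interval. Fix also two smooth functions supported in $(0,1)$. The first, $\phi$, takes values in $[0,1]$ and equals $1$ on $[1/3,2/3]$. The second, $\xi\ne0$, satisfies $|\xi|\le1$ and $\int\xi=0$.

We begin with $\gamma_i$, $i=1,2$, which matters only if $\gamma_i\le1/2$. Take $\mu=\mu_i$ in (7) and write $\rho=\rho(\mu_i)\ge n^{-1/2}$.

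*Step 1. Two priors.* Let $\Pi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,\ell]$ and to $0$ outside $[-1,\ell+1]$, with derivatives bounded independently of $\ell$. Place $J=\lfloor\ell/w\rfloor$ disjoint cells of length $w$ in $[0,\ell]$. Independently, declare each cell *tall* with probability

$$p=\frac{\mu}{2u\ell}\le\frac12 .$$

Under the first prior, let $\nu$ be $f_0+a\Pi$ plus a translate of $u\phi(\cdot/w)$ in each tall cell.

Under the second prior, we also add ripples to every cell that is not tall. Its middle third receives $\lfloor w/(3g)\rfloor$ disjoint translates of $\pm\varepsilon a\xi(\cdot/g)$, with independent symmetric signs. Here $\varepsilon\in(0,1)$ is a small constant.

In both cases $f=\nu/Z$, where $Z=\int\nu\ge1$. The number $S$ of tall cells has mean $Jp\sim n\mu/2\to\infty$, and $S-ES=O_p(\sqrt{n\mu})$.

We check that $f\in\mathcal F$ when $S\le n\mu$. The mass of $\nu$ on $[-1,\ell+1]$ is then at most $4\mu$, so Conditions I and III hold. On the support of $f_0$ we can take $H\le C$.

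On $[-1,\ell+1]$, the plateau and the tall bumps contribute at most $Cuw^{-s}=C\mu^{-1/q}$ to $H$. The ripples contribute at most $Cag^{-s}=C(a\ell)^{-1/q}$ outside the tall cells, a set of mass at most $Ca\ell$. A point in a tall cell is at distance at least $w/3$ from all ripples. Approximating them by the zero polynomial, we see that their contribution there is at most $Caw^{-s}\le C\mu^{-1/q}$. Condition II follows.

*Step 2. Separation.* Each tall cell adds the same amount, of order $u^2w^{1-2k}$, to $T(\nu)$. The total from these cells is $O_p(1)$, and by (7) and (8) its fluctuation has order

$$\sqrt{n\mu}\,u^2w^{1-2k}=\rho\,(g/w)^{\kappa/2}=o(\rho).$$

Also $Z\to1$ in probability, and $Z-EZ=O_p(\sqrt{\mu/n})=o_p(\rho)$. The ripples leave $Z$ unchanged. With probability tending to one, they add at least $c\varepsilon^2a^2\ell g^{-2k}=c\varepsilon^2\rho$ to $T(\nu)$.

Hence there are constants $c_n$ such that, under the first and second priors respectively,

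$$T(f)=c_n+o_p(\rho),\qquad T(f)\ge c_n+c\varepsilon^2\rho+o_p(\rho). \tag{21}$$

*Step 3. The priors cannot be distinguished.* Observe a Poisson process with intensity $2n\nu$. With probability tending to one it has at least $n$ points. Given $\nu$, a random selection of $n$ of them is a sample from $f$. So it suffices to compare the two Poisson experiments.

They agree outside the cells, and the cells are independent. On one cell the laws are

$$(1-p)\mathsf Q_0+p\,\mathsf R\qquad\text{and}\qquad(1-p)\mathsf Q_1+p\,\mathsf R .$$

Here $\mathsf R$ is the law for a tall cell, $\mathsf Q_0$ is that for a flat cell, and $\mathsf Q_1$ is the mixture over the signs for a rippled cell. The chi-square divergence of the second law from the first is at most $p^{-1}\int(d\mathsf Q_1-d\mathsf Q_0)^2/d\mathsf R$.

For Poisson laws $\mathsf Q,\mathsf Q',\mathsf R$ with intensities $\lambda,\lambda',\lambda_{\mathsf R}$,

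$$\int\frac{d\mathsf Q\,d\mathsf Q'}{d\mathsf R}=\exp\int\frac{(\lambda-\lambda_{\mathsf R})(\lambda'-\lambda_{\mathsf R})}{\lambda_{\mathsf R}}. \tag{22}$$

Take $\lambda=2n(a+\Xi)$ and $\lambda'=2n(a+\Xi')$, where $\Xi$ and $\Xi'$ are sums of ripples, or zero. They have integral zero, and $\lambda_{\mathsf R}$ is constant on their support. The exponent in (22) is therefore

$$\Theta+\frac{2n}{a+u}\int\Xi\,\Xi',$$

where $0\le\Theta\le2nuw=2$ and $\Theta$ does not depend on $\Xi,\Xi'$. Averaging over the signs gives

$$\int\frac{(d\mathsf Q_1-d\mathsf Q_0)^2}{d\mathsf R}\le e^2\Big\{\cosh\Big(\frac{2n\varepsilon^2a^2g}u\Big)^{w/g}-1\Big\}.$$

By (7), $n^2a^4gw/u^2=2pw/\ell\le2p/J$. Since $\cosh x\le e^{x^2/2}$, the divergence for one cell is at most $C\varepsilon^4/J$. For all cells together it is at most $e^{C\varepsilon^4}-1$.

For small $\varepsilon$, the two laws of the sample are thus within $1/2+o(1)$ in total variation. By (21), an estimator with error below a small multiple of $\rho$ yields a test between them. This gives the lower bound $n^{-\gamma_i}$.

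*Step 4. The classical terms.* Let $g=n^{-2/(4s+1)}$. Fill the interval on which $f_0$ is constant with ripples $\pm\varepsilon g^s\xi(\cdot/g)$. The resulting densities lie in $\mathcal F$, and $T$ increases by at least $c\varepsilon^2n^{-\gamma_0}$. Formula (22), with reference intensity $2nf_0$, bounds the divergence by $\exp(C\varepsilon^4n^2g^{4s+1})-1$. This gives the lower bound $n^{-\gamma_0}$.

For $n^{-1/2}$, compare $f_0$ with $f_0+\varepsilon n^{-1/2}\xi_0$. Here $\xi_0$ is smooth, compactly supported in $\{f_0>0\}$, and satisfies $\int\xi_0=0$ and $\int f_0^{(k)}\xi_0^{(k)}\ne0$. This completes (20).

*Step 5. The boundary $\gamma=1/2$.* For $\gamma<1/2$, (20) already excludes efficiency. Let $\gamma=1/2$, use the priors belonging to an exponent $\gamma_i=1/2$, and suppose that $\hat T$ is efficient. With $P_n$ the empirical measure, integration by parts gives

$$\hat T-2(-1)^kP_nf_0^{(2k)}+T(f_0)=T(f-f_0)+2(-1)^k(P_n-P)(f-f_0)^{(2k)}+o_p(n^{-1/2}). \tag{23}$$

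The second moment of $(f-f_0)^{(2k)}(X)$ tends to zero. For the prior of Step 4 this is immediate from $s>2k$. For those of Step 1, the bumps and ripples contribute at most

$$Cw^{2(s-2k)}\mu^{1-2/q}+Cg^{2(s-2k)}(a\ell)^{1-2/q}\to0,$$

while $a\to0$ and $Z\to1$. So the right side of (23) is $T(f-f_0)+o_p(n^{-1/2})$.

Finally, $T(f-f_0)=T(f)+(1-2/Z)T(f_0)$, with $Z=1$ in Step 4. Its values under the two priors are thus separated by $c\varepsilon^2n^{-1/2}$. The left side of (23) is a statistic, and it would give a consistent test. This contradicts the total variation bound. q.e.d.

**Corollary 1.** *The minimax rate on $\mathcal F$ is $n^{-\min(\gamma,1/2)}$, up to a factor $\log^7n$. An efficient estimator on $\mathcal F$ exists if and only if $\gamma>1/2$.*

**Remark 1.** For $s>1$, Condition II controls a Taylor remainder. One could instead ask $H$ to control increments of the highest derivative, as Bickel & Ritov do. That gives a smaller class, to which Theorem 1 still applies. For $k\ge1$ and finite $q$, we do not claim Theorem 2 for the smaller class. For $q=\infty$ the densities constructed above lie in an ordinary Hölder ball, so both theorems hold with the usual Hölder condition.

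## 4 Two examples

### Compactly supported densities

**Corollary 2.** *Let $\tau=\infty$ and*

$$\sigma_k=\frac{16k-3+\sqrt{(16k+9)^2-24}}{24}.$$

*Efficient estimation on $\mathcal F$ is possible if and only if $s>\max\{2k+1/4,\ (1+1/q)\sigma_k\}$. For $q=2$ the threshold is $3\sigma_k/2$, which lies strictly between $2k+1/4$ and $2k+3/8$.*

*Proof.* Here $\ell=1$, so $g$ and $\rho(\mu)$ increase with $\mu$. Hence $\gamma_1\le\gamma_2$. Since $\alpha=\beta=\sigma$,

$$\gamma_1=\frac{4(\sigma-k)(2\sigma+1)}{(\sigma+1)(4\sigma+1)}.$$

This exceeds $1/2$ exactly when $12\sigma^2+(3-16k)\sigma>8k+1$, that is, when $\sigma>\sigma_k$. The last assertion holds because the square root lies strictly between $16k+7$ and $16k+9$. q.e.d.

Thus a bound on $EH^2(X)$ raises the threshold for every $k$. The thresholds for $\int f^2$ and $\int(f')^2$ are approximately $0.284$ and $2.345$. For $k=0$, the inequality $(1+1/q)\sigma_0\le1/4$ is equivalent to $q\ge(5+\sqrt{57})/4$.

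### Hölder densities

**Corollary 3.** *Let $q=\infty$. Efficient estimation is possible for every $s>2k+1/4$ if and only if*

$$\tau\ge\tau_k:=\frac{16k+8}{24k+9}.$$

*Proof.* Here $\beta=\sigma=s$ and $\alpha=s\tau/(1+\tau)$. The inequality $\gamma_2>1/2$ reads

$$2(3s+2)(\alpha+s-2k)-(s+1)(\alpha+2s+1)>0. \tag{24}$$

The left side is a quadratic in $s$ with positive leading coefficient and negative constant term. It is therefore positive for all $s>2k+1/4$ exactly when it is nonnegative at $2k+1/4$. This reduces to $\tau\ge\tau_k$.

In that case $\alpha\ge s/3$. For $s>2k+1/4$ we then have $\gamma_0>1/2$ and

$$(1+s)\gamma_1>\alpha+\frac14+\frac{1+s-\alpha}4\ge\frac{1+s}2 .$$

q.e.d.

For $k=0$, (24) is $(4+9\tau)s^2+(1+4\tau)s>1+\tau$. The positive root exceeds $1/3$ when $\tau<1/6$, as stated in the Introduction.

## 5 A choice of bandwidth

Take

$$h_n=\big(n^{-1}\log^{15}n\big)^{1/(4k+1)}.$$

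If $\gamma>1/2$, then $h_n\le h_+$ eventually. By Theorem 1 and Corollary 1, the single estimator $\hat T_n(h_n)$ is efficient on every class with $s\le m$ that admits an efficient estimator. It uses no other knowledge of $s,q,\tau$ or $L$. By (6), efficiency also holds for any data-driven bandwidth that falls in $[h_n,h_+]$ with probability tending to one.

The Hall–Marron estimator

$$T_n(h)=\frac{(-1)^k}{n(n-1)h^{2k+1}}\sum_{i\ne j}K^{(2k)}\Big(\frac{X_i-X_j}h\Big)$$

does not reach these thresholds in mean square.

**Proposition 2.** *Let $K$ have compact support and integral one, with $K^{(2k)}$ of bounded variation. Let $h\to0$ be a nonrandom sequence. If the mean squared error of $T_n(h)$ is $O(1/n)$ uniformly on $\mathcal F$, then $\alpha+\beta\ge4k+1/2$.*

*Proof.* At $f_0$, the canonical part of $T_n(h)$ has variance of exact order $n^{-2}h^{-\kappa}$. Hence $h\ge cn^{-1/\kappa}$.

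Put $g=\varepsilon h$, $a=g^\beta$, $\ell=g^{\alpha-\beta}$ and $\nu=f_0+a\Pi$. Let $\Xi$ be the sum of $\lfloor\ell/g\rfloor$ disjoint translates of $a\xi(\cdot/g)$ in $[0,\ell]$. As in Section 3, both $\nu$ and $\nu+\Xi$ lie in $\mathcal F$ after normalization, and their values of $T$ differ by at least $ca^2\ell g^{-2k}$.

The primitive of $\Xi$ is $O(ag)$. Integration by parts therefore bounds the convolution of $\Xi$ with $h^{-2k-1}K^{(2k)}(\pm\,\cdot/h)$ by $Cagh^{-2k-1}$. So the two expectations of $T_n(h)$ differ by at most $C\varepsilon^{2k+1}a^2\ell g^{-2k}$.

For small fixed $\varepsilon$, one of the two biases is thus at least $ch^{\alpha+\beta-2k}$ in absolute value. This forces $\alpha+\beta-2k\ge\kappa/2$. q.e.d.

For $q=2$ and compact support, $T_n(h)$ needs $s\ge3k+3/8$, whereas the optimal threshold is below $2k+3/8$. For Hölder densities, no finite moment of $X$ brings $T_n(h)$ down to $2k+1/4$, whereas a moment of order $8/9$ suffices for $\hat T_n(h_n)$.

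## 6 Conclusion

Measuring roughness against the law of the observations changes the difficulty of estimating quadratic functionals, even on a bounded interval. We have found the minimax exponent and the exact range of efficiency under joint moment bounds on $H(X)$ and $X$. A locally refined kernel estimator attains both. We have not optimized the powers of $\log n$, and the exact logarithmic factor for $\gamma\le1/2$ remains open. So does the corresponding problem for the nonlinear functionals considered by Giné & Mason (2008).

## Appendix

### Proof of Proposition 1

Equations (7) give

$$u^{s+1}=n^{-s}\mu^{-1/q},\qquad a=g^\sigma\ell^{-1/(q+1)},\qquad n^2g^{4\sigma+1}\ell^{2\vartheta}=\mu u .$$

They therefore have a unique solution, each quantity is a monomial in $n$ and $\mu$, and $\mu u$ increases with $\mu$. In particular, it suffices to check (iii) at $\mu_1$ and $\mu_2$. Write $\eta=g/w$.

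Define $\mu_1$ as in (i). Substitution in (7), using (2), gives

$$\ell=w^{\alpha-\beta},\qquad \mu=u\ell,\qquad a=u\eta^\sigma,\qquad \eta^{4\sigma+1}=\frac1{n\mu}=w^{1+\beta-\alpha}.$$

Thus $\rho(\mu_1)=w^{\alpha+\beta-2k}\eta^{2(\sigma-k)}=n^{-\gamma_1}$, and (iii) holds at $\mu_1$.

Next put $\Delta=(s+1)\alpha+(2s+1)(1+\beta)$ and

$$g=n^{-(3s+2)/\Delta},\qquad \eta=n^{-(1+\beta-\alpha)/\Delta},\qquad \mu_2=g^\alpha .$$

Then $ng^{1+\beta}=\eta^{s+1}$ and $n\mu_2\eta^{2s+1}=1$. Consequently

$$\ell=g^{\alpha-\beta},\qquad a=g^\beta,\qquad u=a\eta^{-s},\qquad w=g/\eta$$

solve (7), with $a\ell=\mu_2\le u\ell$. We get $\rho(\mu_2)=g^{\alpha+\beta-2k}=n^{-\gamma_2}$ and $n^2g\mu_2u=\eta^{-2s}\ge1$.

Since $3s+2<2(2s+1)$, we have $g\ge n^{-2}$ and $\ell=o(n^2)$. Since $2s/3\le\beta\le s$, both

$$w=n^{-(3s+1-\beta+\alpha)/\Delta}\qquad\text{and}\qquad u=n^{-\{2\beta(s+1)-s+s\alpha\}/\Delta}$$

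tend to zero. Finally, $ng_2^{1+\beta}<1=nw_1^{1+\beta}$ gives $\mu_2<\mu_1$. q.e.d.

### Identification of $G$

Let $\Psi(x)=\int\psi(z)\psi(z+x)dz$ and $\Gamma(x)=\int_1^\infty v^{-2k-2}\Psi(x/v)dv$. The function $\Gamma$ is bounded and square integrable. For $\epsilon$ a power of two,

$$\sum_{t>\epsilon}R_{t,\mathbb R}(y,z)=\epsilon^{-2k-1}\,\Gamma\Big(\frac{y-z}\epsilon\Big).$$

By the normalization of $\psi$,

$$\hat\Gamma(z)=z^{2k}-\int_0^1\hat\psi(vz)\hat\psi(-vz)\,\frac{dv}{v^{2k+1}}.$$

The right side is entire of exponential type at most $2$, and equals $z^{2k}+O(z^{2m})$ at the origin. By the Paley–Wiener theorem, $\Gamma$ is supported in $[-2,2]$. Convolution with $\Gamma$ acts as $(-1)^kd^{2k}/dx^{2k}$ on polynomials of degree less than $2m$. Condition II now gives

$$\sum_{t>\epsilon}G_{t,\mathbb R}(y)=(-1)^kP_y^{(2k)}(y)+O\big(\epsilon^{s-2k}H(y)\big).$$

Letting $\epsilon\to0$, we obtain $G(y)=(-1)^kf^{(2k)}(y)$ wherever $H(y)<\infty$. q.e.d.
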